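\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exam}{Example}
\def\proof{\par\smallskip\noindent Proof. }
\def\endproof{\hfill$\Box$\par\smallskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Double Well Potential Function at Positive Temperature:
At Most Two Metastable States, Uniformly in the Dimension and the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xia, Sheu, Fang and Xing proved that a nonsingular double well potential
has at most one local non-global minimizer and at most one local
maximizer. We strengthen both statements to isoperimetric inequalities
for the Gibbs measure. Among any three disjoint bounded open sets, one
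has conductance at least $1/12$ divided by its diameter. This holds at
every temperature, in every dimension, in every norm and for all data,
singular or not. For the inverted potential, two sets suffice. The two
uniqueness theorems follow by letting the temperature tend to zero. We
also prove that the Langevin operator of a nonsingular potential has at
most one nonzero eigenvalue below $\kappa/t_\beta$, where $\kappa$ is an
absolute constant and $t_\beta$ is the root of an explicit secular
function. This bound is optimal up to the value of $\kappa$. The proofs
rest on a localization lemma whose needles are circles.
\end{abstract}

{\bf Keywords}: Double well potential, Local minimizer, Metastability,
Isoperimetric inequality, Localization, Secular function.

\section{Introduction}

The double well potential of \cite{FGLSX,XSFX} is the function
\begin{equation}\label{dwp}
\Pi(x)=\frac12\left(\frac12\|Bx-c\|^2-d\right)^2+\frac12x^TAx-f^Tx,
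\qquad x\in\R^n,
\end{equation}
with $A$ symmetric and $B\ne0$. It is called nonsingular if
$B^TB\succ0$. In that case an affine change of variables turns it, up to
an additive constant, into
\begin{equation}\label{g}
g(w)=\frac12\left(\frac12\|w\|^2-\nu\right)^2+\frac12w^TDw-\psi^Tw,
\end{equation}
where $D={\rm Diag}(\alpha_1,\ldots,\alpha_n)$ and
$\alpha_1\le\cdots\le\alpha_n$. The main result of Xia, Sheu, Fang and
Xing \cite[Theorems 1 and 4]{XSFX} is that $g$ has at most one local
non-global minimizer and at most one local maximizer.

In the reaction models that motivate \cite{XSFX}, one wants to know how
many long-lived states the system has. At temperature $1/\beta$, such a
state is a region whose boundary is light, compared with its interior,
for the Gibbs measure $d\mu_\beta=e^{-\beta\Pi(x)}dx$. Fix a norm
$\|\cdot\|_K$ on $\R^n$ with dual norm $\|\cdot\|_K^*$. The
\emph{conductance} of a nonempty bounded open set $U$ is
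\begin{equation}\label{cond}
\Phi_\beta(U)=\inf_\varphi
\frac{\int\|\nabla\varphi\|_K^*\,d\mu_\beta}{\int\varphi\,d\mu_\beta},
\end{equation}
where $\varphi$ runs over the nonzero Lipschitz functions $\varphi\ge0$
that vanish outside $U$. For the Euclidean norm and a smooth $U$, it is
at most $\int_{\partial U}e^{-\beta\Pi}/\int_Ue^{-\beta\Pi}$. We think
of $U$ as metastable when the scale-free number $\diam(U)\Phi_\beta(U)$
is small.

Every strict local minimizer gives a metastable set at low temperature.
The converse fails, because a barrier can be made of entropy rather than
energy. Example \ref{ex:entropy} is a coercive quartic with a single
critical point and four metastable sets. Thus a count of local
minimizers does not bound the number of states. Our main result is that,
for every potential (\ref{dwp}), every $\beta>0$ and all pairwise
disjoint sets $U_i$,
\begin{equation}\label{main}
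\sum_{i=1}^3\diam(U_i)\,\Phi_\beta(U_i)\ge\frac14
\qquad\hbox{and}\qquad
\sum_{i=1}^2\diam(U_i)\,\Phi_{-\beta}(U_i)\ge\frac14.
\end{equation}
Letting $\beta\to\infty$ gives back the two uniqueness theorems of
\cite{XSFX}, which are not used in the proof. From (\ref{main}) we deduce
that the Langevin dynamics of $g$ has at most one slow mode. All other
modes relax at a rate of at least $\kappa/t_\beta$, where $\kappa$ is an
absolute constant and $t_\beta$ stays bounded as $\beta\to\infty$.

The uniqueness of the local non-global minimizer goes back to
Mart\'{\i}nez \cite{Mar}, who treated quadratic functions on a ball or a
sphere. It was extended to $p$-regularized subproblems by Hsia, Sheu and
Yuan \cite{HSY}, and to a class of convex regularizers by Song, Xia and
Liu \cite{SXL}. Wang, Song and Xia \cite{WSX} showed that this minimizer
has the second smallest critical value. Ai, Zhang and Yuan \cite{AZY}
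obtained the bound two for the jointly definite generalized trust-region
subproblem. All these results concern critical points. At positive
temperature, semiclassical analysis matches the small eigenvalues with
the local minimizers of a fixed Morse function as $\beta\to\infty$
\cite{BGK,HKN}, with constants that depend on the function. The closest
result we know is that of Brooks and Di Ges\`u \cite{BD}. For lattice
approximations of an Allen--Cahn energy at low temperature, they
separate the two lowest eigenvalues from the others uniformly in the
dimension. We know of no earlier bound for (\ref{dwp}) that is uniform
in the temperature and in the data, degenerate data included.

Our method belongs to the localization technique of Payne and Weinberger
\cite{PW} and Lov\'asz and Simonovits \cite{LS}. Its classical form
introduces arbitrary log-concave weights, and these can create new
wells. We use only the Gaussian factors of Eldan's stochastic
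localization \cite{Eld}, steered so as to preserve given integrals as in
Eldan, Koehler and Zeitouni \cite{EKZ}. In place of a stochastic process
we use an extremal argument in the spirit of Fradelizi and Gu\'edon
\cite{FG}. The new step is to carry this out on a sphere and to identify
all limit measures. This reduces (\ref{main}) to a statement about
trigonometric polynomials of degree two.

Section 2 proves the three-set inequality on a sphere. Section 3 derives
(\ref{main}) and the uniqueness theorems. Section 4 treats the Langevin
operator. Examples, which also show in what sense the results are sharp,
are in Section 5, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, while diameters are
measured in $\|\cdot\|_K$. A quadratic is a polynomial of degree at most
two. We write $a_+=\max\{a,0\}$, and $\eta\propto\eta'$ when two measures
differ by a positive factor. Measures converge in the weak sense.

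\section{Characterization of extremal measures on a sphere}

Let $S$ be the unit sphere of $\R^N$, $N\ge2$, and let $\sigma$ be its
uniform measure. Let $\F$ be the closure of the set of probability
measures $\mu\propto e^{-q}\sigma$ with $q$ quadratic. Then $\F$ is
compact. Moreover, if $\eta\in\F$ and $q$ is quadratic, the normalization
of $e^{-q}\eta$ is in $\F$, because this operation is continuous in
$\eta$. We first determine what the closure contains.

\begin{lem}\label{lem:limit}
Suppose that the support of $\eta\in\F$ has at least three points. Then
there are an affine subspace $L$ of dimension at least two that meets
the open unit ball, and a quadratic $q$, such that
$\eta\propto e^{-q}\sigma_L$, where $\sigma_L$ is the uniform measure on
the sphere $S\cap L$.
\end{lem}
\proof Let $\mu_k\propto e^{-q_k}\sigma$ converge to $\eta$, and let
$p^k$ minimize $q_k$ on $S$. By the Lagrange multiplier rule,
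\[
q_k(z)=q_k(p^k)+(z-p^k)^TG_k(z-p^k),\qquad z\in S,
\]
for a symmetric matrix $G_k$. Every vector not orthogonal to $p^k$ is a
multiple of some $z-p^k$ with $z\in S$. Hence $G_k\succeq0$, which is the
familiar trust-region optimality condition.

Pass to a subsequence along which orthogonal matrices diagonalizing the
$G_k$ converge. Rotating each $\mu_k$ accordingly only rotates the limit.
After taking a further subsequence, we may therefore assume that
\[
q_k(z)=\sum_{j=1}^Na_j^k(z_j-p_j^k)^2,\qquad a_j^k\ge0,\qquad
p^k\to p\in S,
\]
and that, for some $0\le m\le N$, $a_j^k\to a_j<\infty$ for $j\le m$ and
$a_j^k\to\infty$ for $j>m$. Put $L=\{z: z_j=p_j\hbox{ for all }j>m\}$.

We claim that $\eta$ is supported on $L$. Let $z\in S$ have $z_j\ne p_j$
for some $j>m$. We construct an orthogonal map $O$ that acts only on a
set $E\ni j$ of coordinates and satisfies
\begin{equation}\label{closer}
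|(Oz)_l-p_l|<|z_l-p_l|\qquad\hbox{for all }l\in E.
\end{equation}
If $z_j=-p_j$, take $E=\{j\}$ and change the sign of that coordinate.
Otherwise $z_j^2-p_j^2\ne0$. As $\|z\|=\|p\|$, some $z_i^2-p_i^2$ has the
opposite sign, and we take $E=\{i,j\}$. Transferring a small amount
between $z_i^2$ and $z_j^2$, we find $(\tilde z_i,\tilde z_j)$ of the
same length as $(z_i,z_j)$ such that, for $l\in E$, the number
$|\tilde z_l|$ lies strictly between $|z_l|$ and $|p_l|$, and
$\tilde z_lp_l\ge0$. The plane rotation taking $(z_i,z_j)$ to
$(\tilde z_i,\tilde z_j)$ satisfies (\ref{closer}).

The inequalities (\ref{closer}) persist under small changes of $z$ and
$p$. So there are an open neighborhood $W$ of $z$ in $S$ and $\delta>0$
such that $q_k(Oz')\le q_k(z')-\delta a_j^k$ for all $z'\in W$ and all
large $k$. Since $O$ preserves $\sigma$,
\[
\mu_k(W)\le e^{-\delta a_j^k}\mu_k(OW)\to0.
\]
Thus $\eta(W)=0$, and the claim follows.

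Now $S\cap L$ has at least three points. Therefore $m\ge2$ and $L$ meets
the open unit ball. If $m=N$, the $q_k$ converge uniformly and we are
done. Otherwise write $z=(y,u)\in\R^m\times\R^{N-m}$ and
$\bar u=(p_{m+1},\ldots,p_N)$, so that $\|\bar u\|<1$. Under $\sigma$,
the density of $u$ on the unit ball is proportional to
$(1-\|u\|^2)^{(m-2)/2}$. Given $u$, the law $\sigma_u$ of $y$ is uniform
on the sphere of radius $(1-\|u\|^2)^{1/2}$. For a continuous function
$\phi$ on $S$, set
\[
I_k(u)=(1-\|u\|^2)^{\frac{m-2}2}\int\phi(y,u)
\exp\Big(-\sum_{j\le m}a_j^k(y_j-p_j^k)^2\Big)\,d\sigma_u(y)
\]
if $\|u\|<1$, and $I_k(u)=0$ otherwise. Then
$\int\phi\,d\mu_k=C_k\int I_k\,d\gamma_k$. Here $C_k$ does not depend on
$\phi$, and $\gamma_k$ is the Gaussian probability measure with
independent coordinates of mean $p_j^k$ and variance $1/(2a_j^k)$, $j>m$.
The $\gamma_k$ tend to the point mass at $\bar u$. Since $m\ge2$, the
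$I_k$ converge uniformly to a bounded function $I$ that is continuous at
$\bar u$. Hence $\int I_k\,d\gamma_k\to I(\bar u)$. Dividing by the same
relation for $\phi=1$ proves the lemma with
$q(z)=\sum_{j\le m}a_j(z_j-p_j)^2$.
\endproof

The next lemma says that two linear constraints can always be met inside
a plane, without loss in a linear objective.

\begin{lem}\label{lem:loc}
Let $\phi_0,\phi_1,\phi_2$ be continuous on $S$, and let $\mu\in\F$
satisfy $\int\phi_1d\mu=\int\phi_2\,d\mu=0$. Then some $\eta\in\F$,
supported on an affine subspace of dimension at most two, satisfies
\[
\int\phi_1\,d\eta=\int\phi_2\,d\eta=0,\qquad
\int\phi_0\,d\eta\ge\int\phi_0\,d\mu.
\]
\end{lem}
\proof For $k\ge1$, let $\eta_k$ maximize over $\F$ the continuous
functional
\[
\Psi_k(\eta)=\int\phi_0\,d\eta
-k\sum_{l=1}^2\Big(\int\phi_l\,d\eta\Big)^2
+\frac1k\Big\|\int z\,d\eta\Big\|^2.
\]
Suppose that the support of $\eta_k$ has affine dimension at least three.
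The restrictions of affine functions to it form a space of dimension at
least four. So there is an affine function $\ell$ with
\[
\int\ell\,d\eta_k=\int\ell\phi_1\,d\eta_k=\int\ell\phi_2\,d\eta_k=0,
\qquad\int\ell^2d\eta_k>0.
\]
The vector $b=\int z\,\ell(z)\,d\eta_k$ is nonzero, since otherwise
$\ell$ would be orthogonal to every affine function, including itself.

Let $\eta^t\in\F$ be the normalization of
$e^{t\ell-t^2\ell^2/2}\eta_k$. Uniformly on $S$ we have
$e^{t\ell-t^2\ell^2/2}=1+t\ell+O(|t|^3)$. Hence, for each continuous
$\phi$,
\[
\int\phi\,d\eta^t=\int\phi\,d\eta_k+t\int\phi\,\ell\,d\eta_k+O(|t|^3).
\]
It follows that
\[
\Psi_k(\eta^t)+\Psi_k(\eta^{-t})-2\Psi_k(\eta_k)
=\frac{2t^2}k\|b\|^2+O(|t|^3),
\]
which is positive for small $t\ne0$. This contradicts maximality. Thus
the covariance matrix of $\eta_k$ has rank at most two.

Let $\eta$ be a limit point of the $\eta_k$. Its covariance matrix also
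has rank at most two. From
$\Psi_k(\eta_k)\ge\Psi_k(\mu)\ge\int\phi_0\,d\mu$ we obtain
$\int\phi_0\,d\eta_k\ge\int\phi_0\,d\mu-1/k$ and
$(\int\phi_l\,d\eta_k)^2=O(1/k)$ for $l=1,2$. So $\eta$ has the required
properties.
\endproof

To allow every norm, we need an inequality of Markov type for arcs.

\begin{lem}\label{lem:arc}
Let $\gamma(\theta)=z^0+z^1\cos\theta+z^2\sin\theta$ with
$z^0,z^1,z^2\in\R^N$, and let $J$ be a closed interval of length
$|J|\le2\pi$. For every norm on $\R^N$,
\[
|J|\max_{\theta\in J}\|\gamma'(\theta)\|_K\le4\diam\gamma(J).
\]
\end{lem}
\proof Apply a linear functional of dual norm one and shift $\theta$. It
then suffices to show that $|J|\max_J|\sin\theta|\le4o$, where $o$ is the
oscillation of $\cos\theta$ on $J$.

If $J$ contains no multiple of $\pi$, then $|\sin\theta|$ is concave on
$J$, and so $o=\int_J|\sin\theta|\,d\theta\ge\frac12|J|\max_J|\sin\theta|$.
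If $J$ contains at least two multiples of $\pi$, then $o=2$ and the claim
is clear. Otherwise we may assume that the only multiple is $0$. Let
$a<\pi$ be its distance to the farther endpoint, so that $|J|\le2a$ and
$o=1-\cos a$. For $a\le\pi/2$, we have $2a\sin a\le4o$ because
$a/2\le\tan(a/2)$. For $a\ge\pi/2$, the concavity of $1-\cos a$ on
$[\pi/2,\pi]$ gives $2a\le\pi o$.
\endproof

We can now prove a quantitative form of Mart\'{\i}nez's theorem.

\begin{thm}\label{thm:sphere}
Let $S$ be any Euclidean sphere in $\R^N$, $N\ge2$, with uniform measure
$\sigma$, and let $\mu\propto e^{-q}\sigma$ with $q$ quadratic. Let
$\varphi_1,\varphi_2,\varphi_3\in C^1(\R^N)$ be nonnegative, and suppose
that the sets $S_i=\{z\in S:\varphi_i(z)>0\}$ are nonempty and pairwise
disjoint. Then, for every norm on $\R^N$,
\begin{equation}\label{sphere}
\sum_{i=1}^3\diam(S_i)\,
\frac{\int\|\nabla\varphi_i\|_K^*\,d\mu}{\int\varphi_i\,d\mu}\ge\frac14.
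\end{equation}
\end{thm}
\proof We may assume that $S$ is the unit sphere, $\mu\in\F$ and
$\int\varphi_i\,d\mu=1$. Suppose that (\ref{sphere}) fails. Apply Lemma
\ref{lem:loc} to
\[
\phi_0=\frac14\varphi_3-\sum_{i=1}^3\diam(S_i)\|\nabla\varphi_i\|_K^*,
\qquad\phi_1=\varphi_1-\varphi_3,\qquad\phi_2=\varphi_2-\varphi_3.
\]
We obtain $\eta\in\F$, supported on a plane, for which the three
integrals $\int\varphi_i\,d\eta$ have a common value $a$ and
\begin{equation}\label{fail}
4\sum_{i=1}^3\diam(S_i)\int\|\nabla\varphi_i\|_K^*\,d\eta<a.
\end{equation}
In particular $a>0$, so the support of $\eta$ meets each $S_i$. By Lemma
\ref{lem:limit}, this support is a circle. In its parametrization
$\gamma(\theta)$ by angle, $\eta$ has a density $\omega(\theta)$ whose
logarithm is a trigonometric polynomial of degree at most two.

Either $\omega$ is constant or it has at most four critical points on the
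circle. In both cases it has at most two strict local maximizers. So for
some $i$, the open set $\{\theta:\gamma(\theta)\in S_i\}$ contains none of
them. This set is not the whole circle. Let $J$ be the closed parameter
interval of one of its component arcs, and put $v=\varphi_i\circ\gamma$.
Then $v$ vanishes at both ends of $J$. Also, $\omega$ is first
nonincreasing and then nondecreasing on $J$, where either part may be
empty. Thus each $\theta\in J$ is joined to an end of $J$ by an interval
on which $\omega\ge\omega(\theta)$. Consequently
\[
v(\theta)\omega(\theta)\le\int_J|v'|\,\omega
\le\max_J\|\gamma'\|_K\int_J\|\nabla\varphi_i(\gamma)\|_K^*\,\omega.
\]
Integrate over $\theta\in J$, apply Lemma \ref{lem:arc}, and sum over the
components. This gives
$a\le4\diam(S_i)\int\|\nabla\varphi_i\|_K^*\,d\eta$, contrary to
(\ref{fail}).
\endproof

\section{Characterization of metastable sets}

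On bounded sets, a double well potential is a limit of quadratics on
large spheres. For the inverted potential, the far side of the sphere is
a well of its own, and it uses up one of the three sets. Both parts of
the main theorem therefore come from Theorem \ref{thm:sphere}.

\begin{thm}\label{thm:main}
Let $\Pi$ be any potential (\ref{dwp}), let $\beta>0$, and fix any norm
on $\R^n$.
\begin{itemize}
\item[(i)] Any three pairwise disjoint nonempty bounded open sets satisfy
\[
\sum_{i=1}^3\diam(U_i)\,\Phi_\beta(U_i)\ge\frac14.
\]
\item[(ii)] Any two disjoint nonempty bounded open sets satisfy
\[
\sum_{i=1}^2\diam(U_i)\,\Phi_{-\beta}(U_i)\ge\frac14.
\]
\end{itemize}
\end{thm}
\proof Replacing $\varphi$ by $(\varphi-\varepsilon)_+$ and mollifying,
we see that the infimum in (\ref{cond}) may be taken over $C^1$ functions
with compact support in $U$. Fix such a function $\varphi_i$ for each
$U_i$. It suffices to prove the inequalities with each conductance
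replaced by the quotient of $\varphi_i$ in (\ref{cond}).

These quotients are continuous under locally uniform convergence of
$\Pi$. Appending the rows $\varepsilon I$ to $B$ and zeros to $c$, and
letting $\varepsilon\to0$, we may thus assume that $\Pi$ is nonsingular.
Since all norms are allowed, the statement is invariant under affine
changes of variables. So we may take $\Pi=g$.

(i) On $\R^{n+1}$ use the norm $\max\{\|w\|_K,|s|\}$, and define
\begin{align*}
S_\rho&=\{(w,s):\|w\|^2+(s-\rho)^2=\rho^2\},\\
q_\rho(w,s)&=\frac12(\rho s-\nu)^2+\frac12w^TDw-\psi^Tw.
\end{align*}
The lower half of $S_\rho$ is the graph of
$s_\rho(w)=\rho-(\rho^2-\|w\|^2)^{1/2}$, with area element
$(1-\|w\|^2/\rho^2)^{-1/2}dw$. As $\rho\to\infty$, uniformly on bounded
sets,
\[
s_\rho(w)\to0,\qquad\rho s_\rho(w)\to\frac12\|w\|^2,\qquad
q_\rho(w,s_\rho(w))\to g(w).
\]
Choose a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and
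$0$ on $[1/2,\infty)$. Put
$\tilde\varphi_i(w,s)=\varphi_i(w)\chi(s/\rho)$. For large $\rho$, the
value and gradient of $\tilde\varphi_i$ are $\varphi_i(w)$ and
$(\nabla\varphi_i(w),0)$ on the lower half of $S_\rho$, and both vanish on
the upper half. Moreover, $S_\rho\cap\{\tilde\varphi_i>0\}$ has diameter
at most $\diam(U_i)$. Apply Theorem \ref{thm:sphere} with
$q=\beta q_\rho$ and let $\rho\to\infty$.

(ii) Apply Theorem \ref{thm:sphere} with $q=-\beta q_\rho$ to
$\tilde\varphi_1$, $\tilde\varphi_2$ and
\[
\tilde\varphi_3(w,s)=1-\chi\Big(\frac s\rho-\frac12\Big).
\]
The last function is $0$ for $s\le3\rho/4$ and $1$ for $s\ge\rho$. Its
gradient is $O(1/\rho)$, while $\diam(S_\rho)=O(\rho)$. On the part of
$S_\rho$ with $s\le\rho$, we have $q_\rho\le\frac12\rho^4+O(\rho^2)$. On
the cap $s\ge3\rho/2$, which carries a fixed fraction of the area, we
have $q_\rho\ge\frac98\rho^4-O(\rho^2)$. Hence the third term of
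(\ref{sphere}) is at most $\exp(-\frac58\beta\rho^4+O(\rho^2))$, and it
tends to zero. The first two terms are treated as in (i).
\endproof

At zero temperature we recover Theorems 1 and 4 of \cite{XSFX}.

\begin{cor}\label{cor:zero}
The function $g$ has at most one local non-global minimizer and at most
one local maximizer.
\end{cor}
\proof We first check that such points are strict. Let $w$ be a critical
point and let $w'$ be arbitrary. Put $e=w'-w$, $\xi=\frac12\|w\|^2-\nu$ and
$\xi'=\frac12\|w'\|^2-\nu$. From $(D+\xi I)w=\psi$ we get, as in
\cite[Lemma 3]{XSFX},
\begin{equation}\label{two}
g(w')-g(w)=\frac12e^T(D+\xi I)e+\frac12(\xi'-\xi)^2.
\end{equation}
If $w$ is a nonstrict local extremizer, there is a critical point
$w'\ne w$ with the same value. Exchanging $w$ and $w'$ in (\ref{two}) and
subtracting gives $\xi=\xi'$. Hence $(D+\xi I)e=0$ and
$w^Te=-\frac12\|e\|^2\ne0$. The Hessian $D+\xi I+ww^T$ is then positive in
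the direction $e$, so $w$ is a local minimizer and not a local maximizer.
It follows that $D+\xi I$ is positive semidefinite on $w^\perp$, and thus
on $w^\perp+\R e=\R^n$. By (\ref{two}), $w$ is a global minimizer.

Call a bounded open set $U$ a well if $\inf_Ug<b<\min_{\partial U}g$ for
some $b$. A test function equal to one near the compact set
$\{w\in U:g(w)\le b\}$ shows that $\Phi_\beta(U)\to0$ exponentially as
$\beta\to\infty$. Suppose that there are two local non-global minimizers.
Small balls around them, together with a small neighborhood of the
compact set of global minimizers, are three disjoint wells. This
contradicts Theorem \ref{thm:main}(i). In the same way, two local
maximizers would give two disjoint wells of $-g$, contrary to Theorem
\ref{thm:main}(ii).
\endproof

\section{Characterization of slow modes}

From now on the norm is Euclidean, and $\mu_\beta\propto e^{-\beta g}dw$
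is normalized to a probability measure. It is the invariant law of the
Langevin dynamics with generator $-\mathcal L$, where
\[
\mathcal L=-\Delta+\beta\nabla g^T\nabla.
\]
On $L^2(\mu_\beta)$, this operator is unitarily equivalent to a
Schr\"odinger operator whose potential
$\frac14\beta^2\|\nabla g\|^2-\frac12\beta\Delta g$ tends to infinity. So
it has eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ and an
orthonormal basis of smooth eigenfunctions $u_0=1,u_1,u_2,\ldots$, with
$\int\|\nabla u_j\|^2d\mu_\beta=\lambda_j$.

To bound $\lambda_2$, we must replace the diameters in Theorem
\ref{thm:main} by a length that depends only on $g$ and $\beta$. Put
$G(t)=(\frac t2-\nu)I+D$ and define the secular function
\begin{equation}\label{secular}
h_\beta(t)=\|G(t)^{-1}\psi\|^2+\frac1\beta\tr G(t)^{-1}-t,
\qquad t\in(2\nu-2\alpha_1,\infty).
\end{equation}
Without the trace term, this is the secular function of \cite{XSFX}. The
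trace term is the thermal correction known from the spherical model
\cite{BK}. The function $h_\beta$ decreases strictly from $+\infty$ to
$-\infty$. Its unique root $t_\beta$ is positive and can be found by
bisection.

\begin{lem}\label{lem:root}
Let $w^*$ be a global minimizer of $g$. If $k=n$, or if $1\le k<n$ and
$\alpha_{k+1}>\alpha_1$, then
\[
t_\beta\le\|w^*\|^2+\sqrt{\frac{2k}\beta}
+\frac1\beta\sum_{i>k}\frac1{\alpha_i-\alpha_1}.
\]
\end{lem}
\proof Let $t^*=\|w^*\|^2$. By \cite[Theorem 3]{XSFX}, $G(t^*)\succeq0$
and $G(t^*)w^*=\psi$. For $s>0$, it follows that
$\|G(t^*+s)^{-1}\psi\|\le\|w^*\|$, and that the $i$th diagonal entry of
$G(t^*+s)$ is at least $\frac s2+\alpha_i-\alpha_1$. Therefore
\[
h_\beta(t^*+s)\le\frac{2k}{\beta s}
+\frac1\beta\sum_{i>k}\frac1{\alpha_i-\alpha_1}-s.
\]
The right side is nonpositive when $t^*+s$ is the stated bound.
\endproof

Call $\varphi$ \emph{admissible} if it is nonnegative and locally
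Lipschitz, and both $\varphi$ and $\|\nabla\varphi\|$ are
$\mu_\beta$-integrable. The next lemma excludes bottlenecks outside the
ball of radius $2\sqrt{t_\beta}$.

\begin{lem}\label{lem:tail}
Let $r=\sqrt{t_\beta}$. If $\varphi$ is admissible and vanishes for
$\|w\|\le2r$, then
\[
\int(\|w\|-r)\,\varphi\,d\mu_\beta\le r^2\int\|\nabla\varphi\|\,d\mu_\beta.
\]
\end{lem}
\proof Write $G=G(t_\beta)$, $b=G^{-1}\psi$ and
$\Sigma=(\beta G)^{-1}\succ0$. Then $\|b\|^2+\tr\Sigma=r^2$ and
\[
\nabla g(w)=G(w-b)+\frac12(\|w\|^2-r^2)w.
\]
The vector field $v(w)=\Sigma w/\|w\|$ satisfies $\|v\|\le r^2$ and
$v^Tw\ge0$. For $\|w\|\ge2r$,
\[
\beta v^T\nabla g\ge\|w\|-\|b\|,\qquad
\dv v\le\frac{\tr\Sigma}{\|w\|}\le\frac{r^2-\|b\|^2}{2r}\le r-\|b\|.
\]
If $\varphi$ has compact support, integration by parts gives
\[
\int(\beta v^T\nabla g-\dv v)\,\varphi\,d\mu_\beta
=\int v^T\nabla\varphi\,d\mu_\beta,
\]
and the claim follows. In general, multiply $\varphi$ by cutoff functions
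that increase to one and whose gradients tend uniformly to zero, and use
monotone convergence.
\endproof

\begin{thm}\label{thm:cheeger}
If $\varphi_1,\varphi_2,\varphi_3$ are nonzero admissible functions with
$\varphi_i\varphi_j=0$ for $i\ne j$, then
\[
\max_{1\le i\le3}
\frac{\int\|\nabla\varphi_i\|\,d\mu_\beta}{\int\varphi_i\,d\mu_\beta}
\ge\frac1{2000\sqrt{t_\beta}}.
\]
\end{thm}
\proof Let $r=\sqrt{t_\beta}$. Suppose, to the contrary, that
$\int\varphi_i\,d\mu_\beta=1$ and
$\int\|\nabla\varphi_i\|\,d\mu_\beta<1/(2000r)$ for each $i$. Put
$T_i=\int_{\|w\|\ge10r}\varphi_i\,d\mu_\beta$. Let $\zeta$ be the radial
function that is $0$ for $\|w\|\le2r$, is $1$ for $\|w\|\ge10r$, and is
affine in $\|w\|$ in between. Lemma \ref{lem:tail}, applied to
$\zeta\varphi_i$, gives
\[
9r\,T_i\le r^2\Big(\frac1{2000r}+\frac1{8r}\Big),
\qquad\hbox{so}\qquad T_i<0.014.
\]
Next let $\chi$ be $1$ for $\|w\|\le10r$, be $0$ for $\|w\|\ge20r$, and be
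affine in $\|w\|$ in between. The open sets $U_i=\{\chi\varphi_i>0\}$ are
nonempty and pairwise disjoint. The test function $\chi\varphi_i$ yields
\[
\diam(U_i)\,\Phi_\beta(U_i)
\le\frac{40r}{1-T_i}\Big(\frac1{2000r}+\frac{T_i}{10r}\Big)
<\frac{0.076}{0.986}<\frac1{12}.
\]
Summing over $i$ contradicts Theorem \ref{thm:main}(i).
\endproof

It remains to turn eigenfunctions into functions with disjoint supports.
The radial projection used for this is due to Lee, Oveis Gharan and
Trevisan \cite{LOT}. We include a proof of the case we need.

\begin{lem}\label{lem:split}
There is an absolute constant $C$ such that one can find nonzero
admissible functions $\varphi_1,\varphi_2,\varphi_3$ with
$\varphi_i\varphi_j=0$ for $i\ne j$ and
\[
\int\|\nabla\varphi_i\|\,d\mu_\beta
\le C\sqrt{\lambda_2}\int\varphi_i\,d\mu_\beta,\qquad i=1,2,3.
\]
\end{lem}
\proof Let $F=(1,u_1,u_2)^T$. Let $\tau$ be the image of the measure
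$\|F\|^2\mu_\beta$ under the map $F/\|F\|$ into the unit sphere of $\R^3$.
It has total mass $3$, and $\int(e^Ty)^2d\tau(y)=1$ for every unit vector
$e$. On the cap $\|y-e\|\le1/2$ we have $e^Ty\ge7/8$. So every such cap
has mass at most $64/49$.

Fix, once and for all, $M$ unit vectors whose caps $\|y-e\|\le1/8$ cover
the sphere. Call one of these vectors heavy if its cap has mass at least
$1/(3M)$. Take a maximal set of heavy vectors with mutual distances at
least $3/8$. If it had at most two elements, two caps of radius $1/2$
would cover all heavy caps. The total mass would then be at most
$128/49+1/3<3$. Hence there are heavy vectors $e_1,e_2,e_3$ with mutual
distances at least $3/8$. Define
\[
v_i=\Big(\frac3{16}\|F\|-\big\|F-\|F\|e_i\big\|\Big)_+.
\]
Then $v_iv_j=0$ for $i\ne j$. Where $F/\|F\|$ lies in the cap of radius
$1/8$ around $e_i$, we have $v_i\ge\|F\|/16$, so
$\int v_i^2\,d\mu_\beta\ge1/(768M)$. Since $v_i$ is a $3$-Lipschitz
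function of $F$, we also have
$\int\|\nabla v_i\|^2d\mu_\beta\le18\lambda_2$. By the Cauchy--Schwarz
inequality, the functions $\varphi_i=v_i^2$ satisfy the claim with
$C=2\sqrt{18\cdot768M}$.
\endproof

Theorem \ref{thm:cheeger} and Lemma \ref{lem:split} together give the
spectral form of the main theorem, with $\kappa=(2000C)^{-2}$.

\begin{thm}\label{thm:gap}
There is an absolute constant $\kappa>0$ such that, for all $n$, $\nu$,
$D$, $\psi$ and all $\beta>0$,
\[
\lambda_2\ge\frac\kappa{t_\beta}.
\]
Consequently, for every $\phi\in L^2(\mu_\beta)$ and every time $s\ge0$,
\[
\big\|e^{-s\mathcal L}\phi-\langle\phi,1\rangle
-e^{-\lambda_1s}\langle\phi,u_1\rangle u_1\big\|_{L^2(\mu_\beta)}
\le e^{-\kappa s/t_\beta}\|\phi\|_{L^2(\mu_\beta)}.
\]
\end{thm}

So after a time of order $t_\beta$, the dynamics is described in
$L^2(\mu_\beta)$ by a single rate constant. By Lemma \ref{lem:root}, this
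time stays bounded as $\beta\to\infty$. It also stays bounded as
$n\to\infty$ when $\|w^*\|$ and $\sum_{i>1}(\alpha_i-\alpha_1)^{-1}$ do.
For the trust-region subproblem no secular function is needed.

\begin{cor}
Let $q$ be any quadratic, and let $\mu\propto e^{-q}\sigma$ on a sphere of
radius $R$ in $\R^N$, $N\ge2$. The second nonzero eigenvalue of the
Langevin operator of $\mu$ on the sphere is at least $\kappa/R^2$.
\end{cor}
\proof The proof of Lemma \ref{lem:split} applies without change on the
sphere. Smooth the three resulting functions as in the proof of Theorem
\ref{thm:main}, and extend them so that they are radially constant near
the sphere. Theorem \ref{thm:sphere} gives
$3\cdot2R\cdot C\sqrt{\lambda_2}\ge1/4$, which implies the claim.
\endproof

\section{Illustrative examples}

The first two examples are taken from \cite{XSFX}. They show that neither
the number of sets nor the order of the eigenvalue bound can be improved.

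\begin{exam}
Let $n=1$ and $g(w)=\frac12(\frac12w^2-14)^2-w^2+3w$.
\end{exam}
This function has two strict local minimizers and one strict local
maximizer. By the proof of Corollary \ref{cor:zero}, Theorem
\ref{thm:main}(i) is false for two sets and Theorem \ref{thm:main}(ii) is
false for one set, whatever positive constant is used. The same test
functions show that $\lambda_1\to0$ exponentially as $\beta\to\infty$. In
contrast, $\|w^*\|^2<34$ gives $\lambda_2\ge\kappa/(34+\sqrt{2/\beta})$.
For fixed $\beta$ and an interval $U_3$ shrinking to a point,
$\diam(U_3)\Phi_\beta(U_3)$ tends to $2$. Hence the best constant in
Theorem \ref{thm:main} lies between $1/4$ and $2$.

\begin{exam}
(Mexican hat) Let $n=2$ and $g(w)=\frac12(\frac12\|w\|^2-38)^2$.
\end{exam}
The min-max principle, applied to the span of $1,w_1,w_2$, gives
$\lambda_2\le2/\int\|w\|^2d\mu_\beta$. The integral tends to $76$ as
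$\beta\to\infty$, and $t_\beta\le76+2/\sqrt\beta$ by Lemma \ref{lem:root}.
Thus $\limsup_{\beta\to\infty}t_\beta\lambda_2\le2$, and Theorem
\ref{thm:gap} is sharp up to the value of $\kappa$. The same computation
works for every $n\ge2$ with $D={\rm Diag}(0,0,1,\ldots,1)$.

The last example shows that Theorem \ref{thm:main} cannot be obtained
from a count of critical points, even for quartic polynomials.

\begin{exam}\label{ex:entropy}
For $(x,y)\in\R\times\R^m$, let
\[
V(x,y)=\frac12x^2+\frac12a(x)\|y\|^2,\qquad a(x)=1+100(x-3)^2.
\]
\end{exam}
This quartic is coercive, and the origin is its only critical point. Take
$\beta=m$. The Gibbs density of $x$ is proportional to $e^{-mE(x)/2}$,
where $E(x)=x^2+\ln a(x)$. One checks that
\[
E(0)<\min\{E(-1),E(2)\},\qquad E(3)<\min\{E(5/2),E(4)\}.
\]
So $J_1=(-1,2)$ and $J_2=(5/2,4)$ are wells of $E$. Given $x$, the vector
$y$ is a centered Gaussian with covariance at most $I/m$, and hence
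$\|y\|>2$ has exponentially small probability. Product test functions
show that the two sets $J_i\times\{\|y\|<3\}$ have conductance
exponentially small in $m$. Therefore the quartic $V(x,y)+V(x',y')$, which
still has a single critical point, has four disjoint sets of bounded
diameter and exponentially small conductance.

\section{Conclusions}

The uniqueness of the local non-global minimizer and of the local
maximizer of a double well potential is the zero-temperature limit of two
isoperimetric inequalities with an absolute constant. They rule out a
third metastable state, whether it comes from energy or from entropy, and
they bound all relaxation rates but one through a single secular
equation. We have not optimized the constants, and our value of $\kappa$
is very small. Two questions remain open here. The first is whether
$\lambda_1$ obeys a bound of the same order when $g$ has only one local
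minimizer. The second is whether Theorem \ref{thm:main}(i) extends to the
$p$-regularized functions of \cite{HSY} with $p\ne4$, to which our
passage to the sphere does not apply.

\end{document}
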